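# The price of the best projection in curve clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** – A random curve whose coefficients lie in an ellipsoid $\sum_i\varphi_ix_i^2\le R^2$ is to be assigned to one of $k$ centers from $d$ linear measurements. Truncating the expansion is known to raise the optimal $k$-means distortion by $O(R^2/\varphi_d)$. We ask how much a better basis can save when the centers may be arbitrary curves. Suppose that the weights are doubling, that $d$ is large, and that $k$ lies between $66d$ and a fixed power of $d$. Then the best basis, chosen with full knowledge of the distribution, has a worst-case loss of exact order $R^2/(\varphi_d\sqrt d)$. A random basis that ignores the data reaches this order, without the factor $\sqrt{\log k}$ of Johnson–Lindenstrauss bounds. For every $k$, the same basis also loses at most $O(kR^2/(d\varphi_d))$. The main tool is a structure theorem: if $k$ is polynomial in the inverse accuracy, then a typical point is nearly tied between only a bounded number of well-separated centers of any nearly optimal clustering of bounded data.

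*Index Terms* — Clustering, $k$-means, best basis, random projections, minimax rates, hypercontractivity.

## 1 Introduction

### 1.1 Curves and their coefficients

Simulation codes and measuring devices return curves, which are often sorted into groups before any further modeling. Auder and Fischer [5] met this task with the outputs of the thermal-hydraulic code CATHARE. They keep the first $d$ coefficients of each curve in an orthonormal basis, apply $k$-means to them, and bound the cost of the truncation. They then compare the Fourier, Haar and functional principal component bases with a wavelet packet basis selected by the algorithm of Coifman and Wickerhauser [10].

That comparison is numerical, and it leaves a question open. If any basis at all could be used, how well could curves be clustered from $d$ coefficients?

### 1.2 Clustering

Identify a curve with its coefficient sequence in $\ell^2$, and let $X$ be a random curve with distribution $\mu$. The distortion of centers $\mathbf c=(c_1,\dots,c_k)$ and its optimal value are
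$$W(\mathbf c)=\mathbb E\min_{j\le k}\|X-c_j\|^2,\qquad W^*=\inf_{\mathbf c}W(\mathbf c).$$
We define the *price* of a bounded linear map $A:\ell^2\to\mathbb R^d$ by
$$\delta(\mu,A)=\inf_{\mathbf c,\,q}\ \mathbb E\|X-c_{q(AX)}\|^2-W^*,$$
where $q:\mathbb R^d\to\{1,\dots,k\}$ ranges over measurable rules. The price depends on $A$ only through the span of its rows, so choosing $A$ amounts to choosing the first $d$ vectors of an orthonormal basis. Any method that labels a curve from $AX$ has excess distortion at least $\delta(\mu,A)$. This includes the method of [5] and the spline method of Abraham, Cornillon, Matzner-Løber, and Molinari [1].

Biau, Devroye, and Lugosi [8] analyzed random projections for clustering in Hilbert spaces. For finite data sets, Cohen, Elder, Musco, Musco, and Persu [9] proved that $\lceil k/\varepsilon\rceil$ principal components preserve the cost of every partition to relative accuracy $\varepsilon$, up to a constant offset. Makarychev, Makarychev, and Razenshteyn [15] obtained this accuracy from $O(\varepsilon^{-2}\log(k/\varepsilon))$ random coordinates; see also Becchetti et al. [7].

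Two lower bounds are given in [15]. One concerns maps that preserve all partitions, and it comes from the Johnson–Lindenstrauss problem, whose optimal dimension is now known (Larsen and Nelson [13], Alon and Klartag [3], Jain [12]). The other concerns Gaussian maps. Neither applies to a basis chosen for the distribution at hand and asked to produce a single good partition.

This paper bounds the price from both sides. Section 2 shows that a random basis has price at most of order $k/d$, in units of the truncation bound. For $k$ polynomial in $d$ its price is also at most of order $d^{-1/2}$, whereas [15] leads to $\sqrt{\log(kd)/d}$. Section 3 shows that no choice of basis improves on $d^{-1/2}$ in the worst case, when $d$ is large, $k\ge66d$ is polynomial in $d$, and the ellipsoid has doubling weights. The distribution responsible is described in Section 4. Section 5 lists what remains open, and Section 6 contains the proofs.

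## 2 Finite-dimensional projection for clustering

Let $R>0$, let $0<\varphi_1\le\varphi_2\le\cdots$ tend to infinity, and suppose that $X$ takes its values in
$$\mathcal S=\Big\{x\in\ell^2:\sum_{i\ge1}\varphi_ix_i^2\le R^2\Big\}.$$
Since $\mathcal S$ is closed and convex, $W^*$ is also the infimum of $W$ over $\mathcal S^k$. We take $k,d\ge2$ throughout. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The weights are called *doubling* if $\sup_i\varphi_{2i}/\varphi_i<\infty$.

**Example 2.1** (Sobolev ellipsoids). *The weights $\varphi_i=i^{2\beta}$ describe curves of smoothness $\beta>0$. They are doubling.*

**Example 2.2** (Euclidean balls). *If $\varphi_i=1$ for $i\le D$, then $\mathcal S$ contains the ball of radius $R$ in $\mathbb R^D$. The results below thus apply to bounded vector data, with constants independent of $D$. The lower bounds require $D\ge67d$.*

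A projection misassigns a curve when it reverses a near tie between centers. The usual factor $\sqrt{\log k}$ allows for all $k$ centers to be tied at once. For optimal centers, exact ties have probability zero (Graf and Luschgy [11]), but near ties are ordinarily controlled by assuming a margin condition (Levrard [14]). Our first theorem needs no such assumption.

**Theorem 2.1.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $\log k\le(\log(1/\gamma))^{7/4}$, and put $\Lambda=1+\log k/\log(1/\gamma)$. Let $X$ be square integrable in $\ell^2$. Suppose that an orthogonal projection $Q$, a number $\rho>0$ and centers $\mathbf c$ satisfy*
$$\|QX\|\le\rho\ \text{ a.s.},\qquad\max_j\|Qc_j\|\le\rho,\qquad W(\mathbf c)-W^*\le\gamma\rho^2.$$
*Call $j$ a rival at $x$ if $\|x-c_j\|^2\le\min_i\|x-c_i\|^2+\gamma\rho^2$. Let $N_s(x)$ be the largest number of rivals at $x$ whose projections $Qc_j$ are pairwise at least $s\rho$ apart. Then, for $1/\log(1/\gamma)\le s\le1$,*
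$$\mathbb P\big\{N_s(X)>(4/s)^{C\Lambda\log(2\Lambda)}\big\}\le\gamma^{1/8}.$$

When $k$ is polynomial in $1/\gamma$, the rivals at a typical point therefore look, at these scales, like a set of bounded dimension.

We now define the projection. Put
$$d_1=\lfloor d/2\rfloor,\qquad d_2=d-d_1,\qquad\rho^2=\frac{R^2}{\varphi_{d_1+1}},\qquad L=1+\frac{\log k}{\log d},$$
and fix $D>d_1$ with $\varphi_{D+1}\ge d\varphi_{d_1+1}$. Split $x$ into three blocks $x',x'',x'''$, made of the coordinates $i\le d_1$, $d_1<i\le D$ and $i>D$. Let $G$ be a $d_2\times(D-d_1)$ standard Gaussian matrix, independent of $X$. Set
$$A_Gx=\big(x',\,Gx''/\sqrt{d_2}\big),\qquad q_{\mathbf c}(y)=\mathop{\rm argmin}_{j\le k}\big(\|c_j\|^2-2\langle y,A_Gc_j\rangle\big),$$
with ties going to the smallest index.

**Theorem 2.2.** *For every distribution on $\mathcal S$ and every $\mathbf c\in\mathcal S^k$,*
$$\mathbb E\|X-c_{q_{\mathbf c}(A_GX)}\|^2-W^*\le2\,[W(\mathbf c)-W^*]+40\rho^2\frac kd,\tag{1}$$
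*where the expectation is over $X$ and $G$. If $k\le d^{\sqrt{\log d}}$, the last term may be replaced by*
$$C\rho^2\sqrt{\frac{L\log(2L)}d}.\tag{2}$$

Letting $W(\mathbf c)$ tend to $W^*$ bounds $\mathbb E\,\delta(\mu,A_G)$. For data in a unit ball, additive accuracy $\varepsilon$ is thus reached with $O(k/\varepsilon)$ measurements. If $k\le\varepsilon^{-b}$, it is also reached with $O_b(\varepsilon^{-2})$ measurements. The first bound is a clustering counterpart of the $1/\varepsilon$ dependence known for sketched regression and low-rank approximation (Sarlós [16]).

The theorem also applies to the empirically optimal centers of $n$ independent training curves. Their expected excess distortion is $O(kR^2/(\varphi_1\sqrt n))$ by [8]. In Example 2.1, inequality (1) keeps this rate with $d$ of order $n^{1/(4\beta+2)}$, whereas the term $8R^2/\varphi_d$ of [5] calls for $n^{1/(4\beta)}$ when $k$ is fixed.

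*Remark* 2.1. In Theorem 2.2 the assignment uses $d$ numbers per curve, but the centers are complete curves. One may instead run $k$-means on a projected sample and recompute the centers afterwards. For $d$ large compared with $\log k$, applying [15, Theorem 1.3] to the middle block bounds the empirical excess distortion of that procedure by $C\rho^2\sqrt{\log(kd)/d}$, with constant probability. We do not claim (1) or (2) for it. The lower bounds of the next section cover both procedures.

## 3 Basis selection

**Arbitrary bases** The map $A_G$ uses no information about $\mu$. The next theorem limits what such information can bring.

**Theorem 3.1.** *There are absolute constants $d_0,k_0$ such that the following holds for $d\ge d_0$ and $k_0\le k\le d^{\sqrt{\log d}}$.*

1. *If $k\ge66d$, there is a distribution $\mu$ on $\mathcal S$ such that every linear map $A$ into $\mathbb R^d$ satisfies*
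$$\delta(\mu,A)\ge c\,\frac{R^2}{\varphi_{67d}}\sqrt{\frac Ld}.$$
2. *For every random linear map $A$ into $\mathbb R^d$, there is a distribution $\mu$ on $\mathcal S$ such that*
$$\mathbb E\,\delta(\mu,A)\ge c\,\frac{R^2}{\varphi_{67d}}\min\Big\{\frac kd,\sqrt{\frac Ld}\Big\}.$$

Part 1 covers every library of bases, every selection criterion and every training sample. Theorems 2.2 and 3.1 together give the main result.

**Corollary 3.1.** *Let the weights be doubling, fix $b>1$, and let $d$ be large enough. Up to constants depending only on $b$ and on the doubling constant,*
$$\sup_\mu\inf_A\delta(\mu,A)\asymp\frac{R^2}{\varphi_d\sqrt d}\qquad\text{for }66d\le k\le d^b,$$
$$\inf_{A\ \rm random}\ \sup_\mu\mathbb E\,\delta(\mu,A)\asymp\frac{R^2}{\varphi_d}\min\Big\{\frac kd,\frac1{\sqrt d}\Big\}\qquad\text{for }k_0\le k\le d^b.$$

Some lower restriction on $k/d$ is necessary in the first statement. A Voronoi partition depends only on $k-1$ linear functionals, so $\inf_A\delta(\mu,A)=0$ when $k\le d+1$.

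**Functional principal component analysis** This basis performed best in the experiments of [5]. Under the assumptions of Corollary 3.1, its worst case is never of smaller order than that of $A_G$, and it is much larger when $k\gg\sqrt d$.

**Proposition 3.1.** *Let $d$ and $k$ be as in Theorem 3.1. There is a distribution $\mu$ on $\mathcal S$ whose first $d$ principal components have price at least $c\,(R^2/\varphi_{2d})\min\{1,k/d\}$.*

## 4 A least favorable example

The lower bounds need a distribution whose nearly optimal centers leave many ties, spread over more than $d$ directions. Take positive integers $m,N,M,B$ and a number $a>0$ such that
$$2mN\le M,\qquad B(2N)^m\le k\le2B(2N)^m,\qquad ma^2\le1,\qquad a^2M\ge1600\,m\log k.\tag{3}$$
Choose orthonormal vectors $e_{l,i}\in\mathbb R^M$, for $l\le2m$ and $i\le N$, and call them *atoms*. Let
$$X=U+Y+\xi,\qquad Y=a\sum_{l=1}^{2m}e_{l,I_l},$$
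where the following variables are independent:

- $I_1,\dots,I_{2m}$ are uniform on $\{1,\dots,N\}$;
- $\xi$ is uniform on the unit sphere of $\mathbb R^M$;
- $U$ is uniform on $B$ vectors orthogonal to $\mathbb R^M$, of norm at most $8$ and pairwise at least $4$ apart.

In particular $\|X\|\le9$.

There are enough centers to record $U$ and $m$ of the $2m$ atoms of $Y$. The best atoms to record are those most aligned with $\xi$, and a map of small rank sees little of $\xi$. The next lemma shows that moving the centers cannot compensate for this.

**Lemma 4.1.** *Let $\mu$ be this distribution and $A$ a linear map into $\mathbb R^d$. Let $P$ be the orthogonal projection of $\mathbb R^M$ whose kernel is $\mathbb R^M\cap\ker A$, and let $\bar p$ be the average of $\|Pe\|^2$ over all atoms $e$. Then, for an absolute constant $C_1$,*
$$\delta(\mu,A)\ge\frac{am}{\sqrt M}\big(1-4\sqrt{\bar p}\big)-(C_1m^3)^m\Big(\frac{a^2}N+\frac1M\Big).$$

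## 5 Conclusion

For doubling weights and $66d\le k\le d^b$, the best basis improves on the truncation bound by a factor of order $\sqrt d$ in the worst case, and a basis drawn without looking at the data does as well. In this range, a basis search can gain more than a constant factor only by exploiting properties of the curves beyond their smoothness.

Three points are not settled here. When $k$ grows faster than any power of $d$, within the range $k\le d^{\sqrt{\log d}}$, our two bounds differ by a factor $\sqrt{\log(2L)}$. We do not describe the transition between $k=d+1$ and $k=66d$. Finally, we do not know whether $k$-means run on the projected curves alone can reach the order $d^{-1/2}$ for a well-chosen basis.

## 6 Proofs

### 6.1 Proof of Theorem 2.1

Assuming that many points have many rivals, we construct a Markov operator that has both many and few large eigenvalues. The last step uses hypercontractivity of a pair of random variables, in the sense of Ahlswede and Gács [2]. The idea of bounding the number of large eigenvalues through expansion or hypercontractivity comes from Arora, Barak, and Steurer [4] and Barak et al. [6].

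We may assume $Q\ne0$. Write
$$Z=QX/\rho,\qquad t_j=Qc_j/\rho,\qquad\Delta_j(x)=\rho^{-2}\big(\|x-c_j\|^2-\min_i\|x-c_i\|^2\big).$$
Let $\mathcal R(x)=\{j:\Delta_j(x)\le\gamma\}$ be the set of rivals. All unit vectors in this proof belong to the range of $Q$.

**Step 1: perturbing the centers.** We claim that, for all unit vectors $v_1,\dots,v_k$,
$$\mathbb E\Big[\mathbf 1_{\{|\mathcal R(X)|\ge2\}}\max_{j\in\mathcal R(X)}|\langle Z-t_j,v_j\rangle|\Big]\le3\sqrt\gamma.\tag{4}$$
Replace $c_j$ by $c_j+\rho\sqrt\gamma\,\epsilon_jv_j$, where the $\epsilon_j$ are independent random signs, and put $a_j=\langle Z-t_j,v_j\rangle$. In units of $\rho^2$, the squared distance from $X$ to the nearest center increases by at most
$$2\gamma-2\sqrt\gamma\max_{j\in\mathcal R(X)}\epsilon_ja_j.$$
The average of this maximum over the signs is nonnegative. If there are two rivals or more, it is at least $\frac12\max_{j\in\mathcal R(X)}|a_j|$, because $\mathbb E\max(\epsilon_1a_1,\epsilon_2a_2)=\frac12\max(|a_1|,|a_2|)$. The distortion cannot decrease by more than $\gamma\rho^2$, and (4) follows.

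**Step 2: parameters and pruning.** Set
$$\lambda=\frac{s^2}{16},\quad n=\Big\lfloor\frac{\log(1/\gamma)}{64\log(1/\lambda)}\Big\rfloor,\quad\theta=\frac{\log(32\Lambda)}{2n},\quad K=4\big(8k\gamma^{-1/8}\big)^{3\theta},\quad r=\lceil2K\rceil.$$
By assumption, $\Lambda\le1+(\log(1/\gamma))^{3/4}$ and $\log(1/\lambda)=O(\log\log(1/\gamma))$. For $\gamma_0$ small enough, we therefore have $n\ge1$, $\theta\le1/2$ and
$$\log K\le C\Lambda\log(2\Lambda)\log(4/s)\le\tfrac18\log(1/\gamma).$$
Let $E=\{x:N_s(x)\ge r\}$ and $\pi_0=\mu(E)$. It suffices to show $\pi_0\le\gamma^{1/8}$, so suppose the contrary.

For $x\in E$, select as a function of $\mathcal R(x)$ a set $I(x)$ of $r$ rivals whose vectors $t_j$ are $s$-separated. Put $I(x)=\emptyset$ outside $E$. Define
$$w_j=\frac{\mathbb P\{j\in I(X)\}}r,\qquad\kappa_j=\sup_{\|v\|=1}\mathbb E\big[\,|\langle Z-t_j,v\rangle|\ \big|\ j\in I(X)\big],$$
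with $\kappa_j=0$ if $w_j=0$. Then $\sum_jw_j=\pi_0$, and (4) gives $\sum_jw_j\kappa_j\le3\sqrt\gamma$. Hence the set
$$\mathcal G=\{j:\ w_j\ge\pi_0/(4k),\ \kappa_j\le12\sqrt\gamma/\pi_0\}$$
has $w$-mass at least $\pi_0/2$. On $\mathcal G$ we have $\kappa_j\le12\gamma^{3/8}$.

**Step 3: an extremal change of measure.** Let $p=2-\theta$. Consider nonnegative functions $f(x)$ and $g(j)$, with $g$ supported on $\mathcal G$, such that $\mathbb Ef(X)^p=\sum_jw_jg(j)^p=1$. Let $H$ be the maximum of
$$\mathbb E\Big[f(X)\,\frac1r\sum_{j\in I(X)}g(j)\Big].$$
It is attained, since $g$ ranges over a compact set and Hölder's inequality identifies the best $f$. Testing multiples of $\mathbf 1_E$ and $\mathbf 1_{\mathcal G}$ gives $H\ge\frac12\pi_0^{1-2/p}\ge\frac12$.

Fix a maximizing pair. The equality case of Hölder's inequality gives, for almost every $x$ and every $j\in\mathcal G$,
$$\frac1r\sum_{i\in I(x)}g(i)=Hf(x)^{p-1},\qquad\mathbb E[f(X)\mid j\in I(X)]=Hg(j)^{p-1}.\tag{5}$$
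Consequently
$$\nu(dx,j)=\frac{f(x)g(j)}{rH}\,\mathbf 1_{\{j\in I(x)\}}\,\mu(dx)$$
is the distribution of a pair $(X,J)$ with marginals $f^p\mu$ and $\nu_j=w_jg(j)^p$. Applying the definition of $H$ to $f|u|$ and $g|h|$ shows that, for all functions $u,h$,
$$\mathbb E_\nu|u(X)h(J)|\le\|u\|_p\|h\|_p.\tag{6}$$
Here and in the rest of this proof, norms of functions refer to $\nu$.

**Step 4: what the change of measure preserves.** On the support of $\nu$, put
$$\alpha=\frac{g(j)}{Hf(x)^{p-1}},\qquad\beta=\frac{f(x)}{Hg(j)^{p-1}}.$$
Then $\nu(j\mid x)=\alpha/r$, and $\nu(dx\mid j)$ has density $\beta$ with respect to $\mu(dx\mid j\in I(x))$. In particular, $\mathbb E_\nu[1/\alpha]\le1$ and $\mathbb E_\nu[1/\beta]\le1$.

The normalization of $g$ gives $g\le4k/\pi_0$. Since $p-1\ge1/2$, (5) then gives $f\le(8k/\pi_0)^2$. Thus $\alpha\beta=(fg)^\theta/H^2\le K$, and so
$$\mathbb E_\nu\alpha\le K,\qquad\mathbb E_\nu\beta\le K.$$

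Let $J'$ be a conditionally independent copy of $J$ given $X$. Then $\mathbb P\{J=J'\}=\mathbb E_\nu\alpha/r\le1/2$. By separation,
$$\mathbb E_\nu\big\|t_J-\mathbb E_\nu[t_J\mid X]\big\|^2=\tfrac12\mathbb E\|t_J-t_{J'}\|^2\ge s^2/4.\tag{7}$$
Next, split according to whether $\beta\le\gamma^{-1/4}$, and use Markov's inequality on the complement. For all unit vectors $v_1,\dots,v_k$, this gives
$$\mathbb E_\nu|\langle Z-t_J,v_J\rangle|\le12\gamma^{3/8}\gamma^{-1/4}+2K\gamma^{1/4}\le14\gamma^{1/8}=:\kappa.\tag{8}$$
Since $\|Z-t_J\|\le2$, we deduce
$$\sup_{\|v\|=1}\mathbb E_\nu\langle Z-t_J,v\rangle^2\le2\kappa,\qquad\mathbb E_\nu\big\|\mathbb E_\nu[Z\mid J]-t_J\big\|^2\le2\kappa.\tag{9}$$
For the second inequality, take $v_j$ in (8) in the direction of $\mathbb E_\nu[Z\mid J=j]-t_j$.

**Step 5: many large eigenvalues.** On functions of $J$, define
$$Th=\mathbb E_\nu\big[\,\mathbb E_\nu[h(J)\mid X]\ \big|\ J\big].$$
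This operator is self-adjoint. Let $(\psi_i)$ be an orthonormal eigenbasis, with eigenvalues $\lambda_i\in[0,1]$, and let $n_\lambda\ge1$ be the number of $i$ with $\lambda_i\ge\lambda$. Expand $t_J=\sum_i\psi_i(J)u_i$, with vector coefficients $u_i$. The left side of (7) equals $\sum_i(1-\lambda_i)\|u_i\|^2$.

Each term of this sum is small. Indeed, if $u_i\neq0$ and $v=u_i/\|u_i\|$, then
$$(1-\lambda_i)\|u_i\|^2\le\sum_l(1-\lambda_l)\langle u_l,v\rangle^2=\mathbb E_\nu\operatorname{Var}(\langle t_J,v\rangle\mid X)\le\mathbb E_\nu\langle t_J-Z,v\rangle^2\le2\kappa.$$
The small eigenvalues contribute little in total. For $h=\sum_{\lambda_i<\lambda}\psi_iu_i$, (9) gives
$$\|h\|_2^2=\mathbb E_\nu\langle t_J,h(J)\rangle\le\mathbb E_\nu\big\langle Z,\mathbb E_\nu[h(J)\mid X]\big\rangle+\sqrt{2\kappa}\,\|h\|_2\le\big(\sqrt\lambda+\sqrt{2\kappa}\big)\|h\|_2.$$
Hence (7) implies $s^2/4\le2\lambda+4\kappa+2\kappa n_\lambda$, and therefore
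$$n_\lambda\ge\frac{s^2}{48\kappa}=\frac{s^2\gamma^{-1/8}}{672}.\tag{10}$$

**Step 6: few large eigenvalues.** By (6), each of the two conditional expectations in $T$ is a contraction from $L^p$ to $L^{p/(1-\theta)}$. By Jensen's inequality for the power $b/p$, each is also a contraction from $L^b$ to $L^{b/(1-\theta)}$ for every $b\ge p$. Thus $T^n$ is a contraction from $L^2$ to $L^b$, where now $b=2e^{2\theta n}=64\Lambda$.

Let $h$ be a unit vector in the span of the $\psi_i$ with $\lambda_i\ge\lambda$. Then $h=T^nh_0$ with $\|h_0\|_2\le\lambda^{-n}$. So $\|h\|_b\le\lambda^{-n}$, and $h(j)^2\le\lambda^{-2n}\nu_j^{-2/b}$ whenever $\nu_j>0$. The supremum of $h(j)^2$ over such $h$ is $\sum_{\lambda_i\ge\lambda}\psi_i(j)^2$. Summing with weights $\nu_j$ gives
$$n_\lambda\le\lambda^{-2n}\sum_j\nu_j^{1-2/b}\le\lambda^{-2n}k^{2/b}\le\gamma^{-1/32}\gamma^{-1/32}.$$
Since $s\ge1/\log(1/\gamma)$, this contradicts (10) when $\gamma_0$ is small. ∎

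### 6.2 Proof of Theorem 2.2

Let $Q$ be the projection on the middle block, and keep the notation $Z,t_j,\Delta_j$ of Section 6.1. Every $x\in\mathcal S$ satisfies $\|x''\|\le\rho$ and $\|x'''\|^2\le\rho^2/d$. Put $\eta=(W(\mathbf c)-W^*)/\rho^2$ and $J=q_{\mathbf c}(A_GX)$. The left side of (1) equals $\rho^2(\eta+\mathbb E\Delta_J(X))$.

**Reduction to Gaussian noise.** Fix $X=x$, let $j_*$ index a nearest center, and put $\zeta=(G^{\top}G/d_2-I)Z$. The score minimized by $J$ is
$$\|x-c_j\|^2-\|x\|^2-2\rho^2\langle\zeta,t_j\rangle+2\langle x''',c_j'''\rangle.$$
Hence $\Delta_J\le2\langle\zeta,t_J-t_{j_*}\rangle+4/d$. Doubling this inequality and subtracting $\Delta_J$ gives
$$\Delta_J\le F(\zeta)-4\langle\zeta,t_{j_*}\rangle+8/d,\qquad F(\zeta)=\max_j\big(4\langle\zeta,t_j\rangle-\Delta_j\big).$$
The middle term has mean zero, and $F$ is convex.

We use a standard decoupling. Let $G'$ be an independent copy of $G$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent standard Gaussian matrices, and
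$$G^\top G-G'^\top G'=G_+^\top G_-+G_-^\top G_+.$$
Jensen's inequality and convexity give $\mathbb EF(\zeta)\le\mathbb EF(2G_+^\top G_-Z/d_2)$.

The vector $G_+^\top G_-Z$ is distributed as $\|Z\|\chi g$, where $g$ is standard Gaussian and $\chi^2$ is an independent chi-square variable with $d_2$ degrees of freedom. The map $\sigma\mapsto\mathbb EF(\sigma g)$ is even and convex, so replacing $\|Z\|$ by $1$ can only increase the bound. Integrating over $x$, we obtain
$$\mathbb E\Delta_J\le\mathbb E\,\Phi(8\chi/d_2)+\frac8d,\qquad\Phi(\sigma)=\mathbb E\max_j\big(\sigma\langle g,t_j\rangle-\Delta_j(X)\big).\tag{11}$$
The function $\Phi$ is nondecreasing on $[0,\infty)$, and $0\le\Phi(\sigma)\le\sigma\sqrt{2\log k}$.

**Proof of (1).** Let $\bar g$ be the projection of $g$ on the span of the $t_j$. Translate all centers by $-\rho\sigma\bar g/2$. In units of $\rho^2$, the squared distance from $X$ to the $j$-th center changes by
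$$\sigma\langle\bar g,Z\rangle-\sigma\langle g,t_j\rangle+\sigma^2\|\bar g\|^2/4.$$
The translated centers have distortion at least $W^*$. Taking the minimum over $j$ and then expectations gives $\Phi(\sigma)\le\eta+k\sigma^2/4$. By (11),
$$\mathbb E\Delta_J\le\eta+16k/d_2+8/d\le\eta+40k/d.$$

**Proof of (2).** We have $\log k\le(\log d)^{3/2}$. For bounded $d$ the claim follows from (1), so let $d$ be large, and put $\gamma=d^{-1/4}$. If $\eta>\gamma$, then
$$\mathbb E\Phi(8\chi/d_2)\le8\sqrt{2\log k/d_2}\le\eta,$$
and we are done. Suppose now that $\eta\le\gamma$. Theorem 2.1 then applies, with $\Lambda\le4L$.

Let $\sigma=16/\sqrt{d_2}$. Since $\mathbb P\{\chi>2\sqrt{d_2}\}\le e^{-d_2/2}$, (11) gives $\mathbb E\Delta_J\le\Phi(\sigma)+C/d$. Separating the rivals from the other centers, we get
$$\Phi(\sigma)\le\sigma\,\mathbb E\max_{j\in\mathcal R(X)}\langle g,t_j\rangle+\mathbb E\Big(2\sigma\max_j|\langle g,t_j\rangle|-\gamma\Big)_+.\tag{12}$$
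As $(u-\gamma)_+\le u^2/(4\gamma)$, the last term is at most $C\sigma^2\log(2k)/\gamma\le C/\sqrt d$.

Put $s_0=1/\log(1/\gamma)$, and apply Theorem 2.1 at the dyadic scales in $[s_0,1]$. Outside an event of probability $C\gamma^{1/8}\log\log d$, we have
$$\log N_s(X)\le CL\log(2L)\log(8/s)\qquad\text{for all }s\in[2s_0,2].$$
The exceptional event contributes at most its probability times $\sqrt{2\log k}$ to the first expectation in (12), and this is $O(1)$. For the other points $x$, Dudley's entropy bound [17, Section 8.1] gives
$$\mathbb E_g\max_{j\in\mathcal R(x)}\langle g,t_j\rangle\le C\int_0^2\sqrt{\log N_s(x)}\,ds\le Cs_0\sqrt{\log k}+C\sqrt{L\log(2L)}.$$
Since $s_0\sqrt{\log k}\le1$, we conclude that $\mathbb E\Delta_J\le C\sqrt{L\log(2L)/d}$. ∎

### 6.3 Proof of Lemma 4.1

**An upper bound on $W^*$.** Group the indices $l$ into $m$ pairs. In each pair, keep the atom of $Y$ that has the larger inner product with $\xi$. Assign $X$ to $U$ plus $a$ times the sum of the kept atoms. This uses $B(2N)^m\le k$ centers. Two coordinates of $\xi$ satisfy
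$$\mathbb E\min(\xi_1,\xi_2)=-\mathbb E|\xi_1|/\sqrt2\le-1/\sqrt{\pi M}.$$
Therefore
$$W^*\le1+ma^2-am/\sqrt M.\tag{13}$$

**A lower bound for rules based on $AX$.** Let $z_1,\dots,z_k$ be any centers, let $J=q(AX)$, and put $\zeta=P\xi$. The label $J$ is a function of $(U,Y,\zeta)$. By reflection symmetry, $\mathbb E[\xi\mid U,Y,\zeta]=\zeta$. Hence
$$\mathbb E\|X-z_J\|^2=1+\mathbb E\big[\|U+Y-z_J\|^2-2\langle\zeta,z_J\rangle\big].$$
As in linear programming duality for facility location, we compare each center with a fixed threshold. Define
$$F=ma^2-2a\sum_{l=1}^{2m}|\langle\zeta,e_{l,I_l}\rangle|,\qquad\Gamma(z)=\big(F-\|U+Y-z\|^2+2\langle\zeta,z\rangle\big)_+.$$
Since $\mathbb E|\langle\zeta,e\rangle|\le\|Pe\|/\sqrt M$, we obtain
$$\mathbb E\|X-z_J\|^2\ge1+ma^2-4am\sqrt{\bar p/M}-k\sup_z\mathbb E\Gamma(z).\tag{14}$$

Fix $z=u+y$, with $y\in\mathbb R^M$ and $u\perp\mathbb R^M$. Put $\omega=|\langle\zeta,y\rangle|/\|y\|$, with $\omega=0$ if $y=0$, and let $\omega_0=a/(20\sqrt m)$.

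*The case $\omega>\omega_0$.* From $\|y\|\le\|Y-y\|+a\sqrt{2m}$ we get $\Gamma(z)\le3ma^2+2\omega^2\le Cm^2\omega^2$. On the sphere, $\mathbb E\omega^4\le3/M^2$ and $\mathbb P\{\omega>\omega_0\}\le2e^{-M\omega_0^2/2}$. The Cauchy–Schwarz inequality and (3) then give
$$\mathbb E[\Gamma(z);\,\omega>\omega_0]\le\frac{Cm^2}Me^{-Ma^2/(1600m)}\le\frac{Cm^2}{Mk}.\tag{15}$$

*The case $\omega\le\omega_0$.* Here $\Gamma(z)>0$ implies
$$\|U-u\|^2+\|Y-y\|^2<ma^2+2\omega_0\|y\|.$$
If $\|Y-y\|\ge\frac32a\sqrt m$, then $\|y\|\le2\|Y-y\|$ and this inequality fails. So $\|y\|\le3a\sqrt m$, and
$$\|U-u\|^2+\|Y-y\|^2<(m+0.3)a^2.\tag{16}$$
In particular $\|U-u\|<2$, which leaves at most one value of $U$.

Call an atom $e$ *heavy* if $\langle y,e\rangle\ge a/(8m)$. There are at most $576m^3$ heavy atoms. If $m+1$ atoms of $Y$ were not heavy, we would have
$$\|Y-y\|^2\ge(m+1)a^2\Big(1-\frac1{4m}\Big)\ge\Big(m+\frac12\Big)a^2,$$
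contrary to (16). Hence $Y$ contains a set $\mathcal T$ of $m$ heavy atoms. There are at most $(576m^3)^m$ possible sets.

Fix such a set and the value of $U$. The event that both occur has probability at most $1/(BN^m)$. Put $y_{\mathcal T}=a\sum_{e\in\mathcal T}e$, $v=y-y_{\mathcal T}$ and $V=Y-y_{\mathcal T}$. On this event, $\|V\|^2=ma^2$ and $F+2\langle\zeta,y_{\mathcal T}\rangle\le ma^2$. Thus
$$\Gamma(z)\le\big(2\langle V+\zeta,v\rangle-\|v\|^2\big)_+\le\langle V+\zeta,\hat v\rangle^2,$$
where $\hat v=v/\|v\|$, or $\hat v=0$ if $v=0$. Conditionally on the event, the other $m$ atoms remain uniform, and $\zeta$ is centered and independent of them. The last square therefore has conditional mean at most $ma^2/N+1/M$. Summing over $\mathcal T$ and using $k\le2B(2N)^m$, we get
$$k\,\mathbb E[\Gamma(z);\,\omega\le\omega_0]\le2(1152m^3)^m\Big(\frac{ma^2}N+\frac1M\Big).$$
Together with (13), (14) and (15), this proves the lemma. ∎

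### 6.4 Proof of Theorem 3.1

In both parts we take $M\le66d$ and identify $\mathbb R^M$ with the first $M$ coordinates. The values of $U$ are placed in the next $d$ coordinates. This is possible because, by comparison of volumes, the ball of radius $8$ in $\mathbb R^d$ contains $2^d\ge k$ points pairwise at least $4$ apart. After multiplication by $R/(9\sqrt{\varphi_{67d}})$, the distribution is supported on $\mathcal S$, and its price is multiplied by $R^2/(81\varphi_{67d})$.

**Part 1.** Take
$$m=\Big\lfloor\frac{\log k}{\log(66d)}\Big\rfloor,\quad N=\Big\lceil\frac{32d}m\Big\rceil,\quad M=2mN,\quad B=\Big\lfloor\frac k{(2N)^m}\Big\rfloor,\quad a=\frac1{\sqrt m}.$$
For large $d$ we have $L/8\le m\le\sqrt{\log d}$ and $64d\le M\le66d$, and (3) holds. The atoms form a basis of $\mathbb R^M$, so $\bar p\le d/M\le1/64$ for every $A$. Since $(C_1m^3)^m=d^{o(1)}$, Lemma 4.1 gives
$$\delta(\mu,A)\ge\tfrac12\sqrt{m/M}-d^{-1+o(1)}\ge c\sqrt{L/d}.$$

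**Part 2.** By Part 1 we may assume $k<66d$, so that $L\le3$. Take
$$m=B=1,\quad N=\lfloor k/2\rfloor,\quad M=66d,\quad a=\min\Big\{1,\frac N{4C_1\sqrt M}\Big\}.$$
If $k_0$ and $d_0$ are large, then (3) holds and $a\sqrt M\ge8C_1$. Choose as atoms the $2N$ coordinate vectors $e$ of $\mathbb R^M$ with the smallest values of $\mathbb E\|Pe\|^2$. Then $\mathbb E\bar p\le d/M$, so $\mathbb E\sqrt{\bar p}\le1/8$. Lemma 4.1 gives
$$\mathbb E\,\delta(\mu,A)\ge\frac a{2\sqrt M}-\frac{C_1a^2}N-\frac{C_1}M\ge\frac a{8\sqrt M}\ge c\min\Big\{\frac kd,\frac1{\sqrt d}\Big\}.\qquad∎$$

### 6.5 Proof of Proposition 3.1

Let $n=\min\{d,\lfloor k/2\rfloor\}$ and $X=(\xi,Y)$. Here $\xi$ is uniform on the unit sphere of the first $d$ coordinates. The vector $Y$ is independent of $\xi$ and uniform on the $2n$ vectors $\pm\sqrt{n/(2d)}\,e_i$ in the next $n$ coordinates.

The covariance eigenvalues are $1/d$ on the first block and $1/(2d)$ on the second, so the first $d$ principal components determine exactly $\xi$. Placing centers at the values of $(0,Y)$ gives $W^*\le1$.

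A rule based on $\xi$ incurs a distortion of at least $n/(2d)$ on the second block. On the first block, use $\|\xi-z\|^2\ge1-\langle\xi,z/\|z\|\rangle^2$. Any $k$ unit vectors satisfy $\mathbb E\max_j\langle\xi,v_j\rangle^2\le C\log(2k)/d$. After enlarging $k_0$ and $d_0$ if necessary, the price is therefore at least
$$\frac{n/2-C\log(2k)}d\ge c\min\Big\{1,\frac kd\Big\}.$$
Multiplying $X$ by $R/\sqrt{2\varphi_{2d}}$ places it in $\mathcal S$. ∎
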